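# The Reachability Probabilities of Clock-Dependent Probabilistic Timed Automata: Minima Are Harder than Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clock-dependent probabilistic timed automaton (cdPTA), transition probabilities are piecewise linear functions of the clocks, with rational coefficients. Optimal reachability probabilities can nevertheless be irrational. We determine exactly which numbers occur, and show that eight clocks suffice to obtain all of them. The maximal probabilities are the left-computably-enumerable (left-c.e.) reals of $[0,1]$. The minimal probabilities form the much larger class of left-$\Pi^1_1$ reals of $[0,1]$. Accordingly, the maximal reachability problem is arithmetical, whereas the minimal reachability problem is $\Sigma^1_1$-complete with seven clocks, even if the probability is promised to be 0 or 1. With eight clocks, the minimal probability need not be a Borel function of the state. One strict invariant suffices for these results. For cdPTAs without strict constraints, and with no time-divergence requirement on strategies, we show that Sproston's region-graph lower bounds converge to the minimal probability. Their limits are exactly the left-c.e. reals of $[0,1]$, so the convergence may have no computable rate.

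## 1 Introduction

The quantitative verification of a real-time system often comes down to two numbers: the greatest and the least probability, over all resolutions of nondeterminism, that a target is reached. For probabilistic timed automata [13] both numbers are rational, because they can be computed on the finite region graph of Alur and Dill [2]. Sproston [19] introduced *clock-dependent probabilistic timed automata* (cdPTAs), in which the probabilities on an edge vary with the values of the clocks. He showed that the maximal reachability problem is undecidable with three clocks, and gave region-graph bounds on both optimal probabilities. Subsequent work has concentrated on restricted one-clock models [20, 21].

Example 2 of [19] shows that rationality is lost in this setting. It is a one-clock cdPTA in which the best delay is $1-\sqrt3/3$, giving probability $\sqrt3/9$. In this paper we ask how far the phenomenon goes: *which real numbers are optimal reachability probabilities of cdPTAs?*

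The answer separates maxima from minima. Call a cdPTA *closed* if it has no strict clock constraints. Within $[0,1]$, the numbers that occur are exactly the following.

| | closed cdPTAs | all cdPTAs |
|---|---|---|
| maximal probability | left-c.e. reals | left-c.e. reals |
| minimal probability | left-c.e. reals | left-$\Pi^1_1$ reals |

As in [19], strategies are not required to let time diverge. Eight clocks suffice for the bottom right entry, and six for the others.

In Section 2 we present our main tool, a simulation of probabilistic counter machines that preserves their optimal acceptance probability exactly, provided that it exceeds a positive constant of our choice. Section 3 treats maxima. In Section 4 we characterise minima, both as numbers and as functions of the initial clock values. We also show that the minimal reachability problem is $\Sigma^1_1$-complete, and that there is a cdPTA on which every Borel strategy fails completely from some state. In Section 5 we prove that the lower bounds of [19] converge for closed cdPTAs, and we identify their limits.

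There are precedents in more expressive models. Termination under countable nondeterminism is $\Pi^1_1$-complete [3]. For probabilistic programs with finite nondeterminism, almost-sure termination is arithmetical, while positive almost-sure termination is $\Pi^1_1$-complete [12, 14]. Blackwell [6] gave a decision process with a non-Borel value function, by building into its data a Borel set with a non-Borel projection. A cdPTA, by contrast, is described by finitely many rationals, and its underlying timed automaton has a finite bisimulation quotient. All arithmetic has to be enforced through probabilities.

We borrow several techniques. As in [1, 19], the strategy guesses the results of arithmetic operations and is penalised for errors. Those reductions give step $j$ a weight of about $2^{-j}$, so the probabilities they produce can be computed to any precision. We remove this discounting by racing rare events against each other, an idea that goes back to Freivalds [7] (see also [8, 17]). Clocks are preserved by wrapping [10], and a real number is read from a coin by sampling, as in [18]. The convergence proof uses the relaxed limits of Barles and Souganidis [4], together with a compactness argument familiar from dynamic programming [5]. Convergence of abstractions over a finite horizon, for a different class of stochastic systems, is studied in [9].

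## 2 Clock-Dependent Probabilistic Timed Automata and Register Programs

**Preliminaries.** A *ball* is an open ball of $\mathbb R^m$ for the maximum norm, with rational centre and radius. A set $G\subseteq[0,1]^m$ is $\Pi^0_2$ if
$$G=[0,1]^m\cap\bigcap_{n}\bigcup_{i}B_{n,i}$$
for a computable family of balls $B_{n,i}$. The classes $\Sigma^1_1$ and $\Pi^1_1$ are the effective (lightface) analytic sets and their complements. We use the following standard facts [16].

- **(F1)** $\Sigma^1_1$ contains the arithmetical relations. It is closed under conjunction, disjunction, computable substitution, both number quantifiers, and existential quantification over sequences of reals.
- **(F2)** Every $\Sigma^1_1$ subset of $[0,1]^m$ is the projection of a $\Pi^0_2$ subset of $[0,1]^{m+1}$. For every $\Sigma^1_1$ set $E\subseteq\mathbb N$ there are $\Pi^0_2$ sets $G_n\subseteq[0,1]$, given uniformly in $n$, such that $n\in E$ if and only if $G_n\neq\emptyset$.
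- **(F3)** Some $\Sigma^1_1$ subset of $[0,1]$ is not Borel.

Fact (F2) is the usual normal form, with Baire space identified with the irrationals of $[0,1]$ by continued fractions.

A real $\alpha$ is *left-c.e.* if $\{q\in\mathbb Q:q<\alpha\}$ is computably enumerable, and *left-$\Pi^1_1$* [11] if this set is $\Pi^1_1$. For instance, $\sum_{n\in H}4^{-n-1}$ is left-c.e. and not computable when $H$ is the halting set. It is left-$\Pi^1_1$ and not hyperarithmetical when $H$ is $\Pi^1_1$-complete.

**Clock-Dependent Probabilistic Timed Automata.** We follow [19]. A cdPTA $\mathcal P$ has a finite set $L$ of locations, an initial location $\bar l$, a finite set $\mathcal X$ of clocks, an invariant for each location, and finitely many edges. An edge $e$ has a source location, a guard and, for each valuation $v$ satisfying the guard, a distribution $\mu_e[v]$ over *outcomes* $(X,l')\in2^{\mathcal X}\times L$.

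Guards and invariants are conjunctions of comparisons of clocks with natural numbers. Each function $v\mapsto\mu_e[v](X,l')$ is a sum of continuous piecewise linear functions of single clocks, with rational coefficients and integer breakpoints. A *state* is a pair $(l,v)$ in which $v$ satisfies the invariant of $l$. The standing assumptions of [19] are:

- every invariant bounds every clock;
- every guard implies the invariant of its source;
- outcomes of positive probability lead to states;
- from every state, some edge is enabled after some delay.

A *move* from $(l,v)$ is a delay $\delta\ge0$ together with an edge $e$ from $l$ whose guard holds at $v+\delta$. It produces outcome $(X,l')$ with probability $\mu_e[v+\delta](X,l')$, and the next state is then $(l',(v+\delta)[X{:=}0])$. A *strategy* maps finite runs to finitely supported distributions over moves. In [19], delays and edges are separate transitions that alternate; grouping them does not change the optimal probabilities.

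Fix target locations $F\subseteq L$. We write $\mathbb P^{\max}(l,v)$ and $\mathbb P^{\min}(l,v)$ for the supremum and infimum, over strategies, of the probability of reaching $F$ from $(l,v)$. Their values at $(\bar l,\mathbf 0)$ are denoted by $\mathbb P^{\max}_{\mathcal P}$ and $\mathbb P^{\min}_{\mathcal P}$. For a rational $\lambda$, the *maximal reachability problem* asks whether $\mathbb P^{\max}_{\mathcal P}\ge\lambda$ (or $>\lambda$). The *minimal reachability problem* asks whether $\mathbb P^{\min}_{\mathcal P}\le\lambda$ (or $<\lambda$).

Given distinct clocks $x_1,\dots,x_d$ and $p\in[0,1]^d$, let $v_p$ assign $p_i$ to $x_i$ and 0 to the other clocks. If every $(\bar l,v_p)$ is a state, we call $p\mapsto\mathbb P^{\min}(\bar l,v_p)$ a *minimal profile* of $\mathcal P$. A cdPTA is *almost closed* if its only strict comparison is one atom in the invariant of one location, repeated in the guards of that location.

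**Register Programs.** A *register program* is a finite flowchart over registers with values in $[0,1]$. Some registers hold an input $p$, and the others start at 0. The instructions are as follows.

- **guess** $r$: the strategy writes any number of $[0,1]$ into $r$.
- **guess**$^+$ $r$: the strategy writes any number of $(0,1]$ into $r$.
- **toss** $r$: branch to *heads* with probability $r$, and to *tails* otherwise. A rational constant may replace $r$.
- **choose**: the strategy selects one of two successors.
- **accept** and **reject**: stop.

**Proposition 1.** *From a register program with $m$ registers one can construct a cdPTA with $m+1$ clocks such that, for every input $p$, strategies from $(\bar l,v_p)$ achieve the same probabilities of reaching accept and reject as strategies of the program. The cdPTA is closed if the program has no guess$^+$ instruction, and almost closed if it has one.*

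*Proof.* We use a clock $x_r$ for each register $r$, and a further clock $z$. Between instructions we maintain $z=0$ and $x_r=1+r$. Every invariant contains $x_r\le3$ for all $r$, so we specify only the bound on $z$. Guards implicitly contain the invariant of their source. A *waiting location* has, for each $r$, a self-loop with guard $x_r\ge3$ that resets $x_r$.

The initial location is a waiting location with invariant $z\le1$. Its exit has guard $z\ge1$ and resets $z$, which establishes the encoding. Accept and reject are waiting locations with invariant $z\le1$ and a further self-loop, with guard $z\ge1$, that resets $z$.

A toss or a choice is a location with invariant $z\le0$. A choice has two edges. A toss has one edge, on which heads has the given constant probability, or probability $\min\{1,\max\{0,x_r-1\}\}$ in the case of a register $r$.

A guess of $r$ uses two waiting locations. The first has invariant $z\le2$, or $z<2$ for guess$^+$. Its exit has guard $z\ge1$ and resets $x_r$. The second has invariant $z\le3$, and its exit has guard $z\ge3$ and resets $z$.

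This module lasts exactly three time units and permits only finitely many moves. Each other register clock is reset exactly once, at value 3, and so regains its old value. If the first location is left at $z=\tau$, the new content of $r$ is $2-\tau$. This ranges over $[0,1]$, or over $(0,1]$ for guess$^+$.

In a waiting location, some edge is enabled by the time a clock reaches 3 or $z$ reaches its exit guard. The other standing assumptions are immediate. ∎

*Example 1.* A *monomial* is a product of registers and rational constants from $[0,1]$. To toss it, we toss every factor and report heads if all of them show heads. Fix a register $s$. For monomials $a$ and $b$, the fragment $\mathrm{race}(a,b)$ repeats the following step:

> Toss $\frac12$. On heads, toss $b$, and leave the loop if $b$ shows heads. On tails, toss $sa$, and reject if $sa$ shows heads.

Let $\mathrm{test}(a,b)$ be $\mathrm{race}(a,b)$ followed by $\mathrm{race}(b,a)$. If $s,a,b>0$, the first loop is left with probability $b/(b+sa)$. The whole test is therefore passed with probability $\pi(s,b/a)$, where
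$$\pi(s,\rho)=\frac1{(1+s\rho)(1+s/\rho)}.$$
For small $s$, the test is almost always passed if $a=b$. It almost always rejects if $a$ and $b$ differ by a factor greater than $s^{-2}$. ∎

**Coin Machines.** A *coin machine* $\mathcal M$ has two counters, initially 0, a fair coin, and $m$ further coins with biases $p\in[0,1]^m$. An instruction is one of: an increment; a conditional "if counter $i$ is zero go to $\ell$, otherwise decrement it and go to $\ell'$"; a toss; a binary nondeterministic choice; accept; reject. Let $\mathrm{val}_{\mathcal M}(p)$ be the supremum of the acceptance probability over all resolutions of the choices.

Tosses and choices affect only the control state. Hence Minsky's simulation [15] turns any algorithm with tosses and choices into a coin machine. In particular, a loop of binary choices selects an arbitrary integer, and staying in the loop forever does not count as acceptance.

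The following proposition is proved in Appendix A.

**Proposition 2.** *From a coin machine $\mathcal M$ and an integer $N\ge1$ one can construct a register program $\mathrm{Sim}_N(\mathcal M)$ without guess$^+$. It has $m$ input registers, which it never changes, and five work registers, whose initial contents are irrelevant. Its first instruction is guess $s$. For every input $p$:*

1. *if 0 is guessed, the program tosses $s$ forever;*
2. *if a positive number is guessed, the program stops almost surely under every strategy;*
3. *the supremum of its acceptance probability lies between $\mathrm{val}_{\mathcal M}(p)$ and $\max\{\mathrm{val}_{\mathcal M}(p),1/N\}$.*

*Example 1 (continued).* A test compares logarithms up to an additive error of $2\ln(1/s)$. We therefore store a counter value $n$ as $u^n$, for a small unit $u$. At each step we raise $u$ to a fixed power, so that the accumulated errors stay small in comparison with $\ln(1/u)$. Cheating then gains at most $s$. A few initial copies of $\mathrm{test}(1,1)$ cost the strategy a multiple of $s$, and this cancels the gain. ∎

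## 3 Characterisation of Maximal Reachability Probabilities

**Theorem 1.** *A real $\alpha\in[0,1]$ equals $\mathbb P^{\max}_{\mathcal P}$ for some cdPTA $\mathcal P$ if and only if it is left-c.e. In that case $\mathcal P$ can be chosen closed and with six clocks. The maximal reachability problem is in $\Sigma^0_1$ for $>$ and in $\Pi^0_2$ for $\ge$.*

*Proof.* Let $V_n(l,v)$ be the supremum of the probability of reaching $F$ within $n$ moves. Then $V_0$ is the indicator of $F$. Outside $F$, the function $V_{n+1}$ is the supremum over moves of the expectation of $V_n$. By induction, we can compute a first-order definition of $V_n$ in the ordered field of reals. Hence $q<V_n(\bar l,\mathbf 0)$ is decidable for rational $q$ [22].

Exchanging two suprema gives $\mathbb P^{\max}_{\mathcal P}=\sup_nV_n(\bar l,\mathbf 0)$. This number is therefore left-c.e., uniformly in $\mathcal P$, and the two complexity bounds follow.

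Conversely, the case $\alpha=0$ is trivial, so let $\alpha>0$ be left-c.e. Let $q_0,q_1,\dots$ be a computable enumeration of $\mathbb Q\cap[0,\alpha)$. A coin machine $\mathcal M$ can choose $i$ and then use its fair coin to accept with probability $q_i$. Its value is $\alpha$. For $N\ge1/\alpha$, the two bounds of Proposition 2(3) coincide. Proposition 1, applied to $\mathrm{Sim}_N(\mathcal M)$ with accept as the target, gives the required cdPTA. ∎

## 4 Characterisation of Minimal Reachability Probabilities

**Theorem 2.** *Let $d\ge0$. A function $f:[0,1]^d\to[0,1]$ is a minimal profile of a cdPTA if and only if $\{(p,y)\in[0,1]^{d+1}:f(p)\le y\}$ is $\Sigma^1_1$. In that case the cdPTA can be chosen almost closed and with $d+8$ clocks. In particular, the numbers $\mathbb P^{\min}_{\mathcal P}$ are exactly the left-$\Pi^1_1$ reals of $[0,1]$.*

We need one lemma for each direction.

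**Lemma 1.** *The relation $\mathbb P^{\min}(l,v)\le y$ is $\Sigma^1_1$, uniformly in the cdPTA.*

*Proof.* From a fixed state, the finite runs generated by a strategy form a countable tree. Drawing all the strategy's random decisions in advance expresses its reachability probability as an average over deterministic strategies. Hence deterministic strategies suffice for the infimum.

A deterministic strategy from $(l,v)$ assigns a delay and an edge to each finite word of outcomes, so it is coded by a sequence of reals. For $j\in\mathbb N$, consider these conditions on such a code:

- after each word of positive probability, the assigned delay and edge form a move;
- for each $n$, the probability of reaching $F$ within $n$ moves is at most $y+2^{-j}$.

They form a computable list of semialgebraic conditions over $\mathbb Q$. Each involves only $v$, $y$ and finitely many entries of the code, so their conjunction is arithmetical. We have $\mathbb P^{\min}(l,v)\le y$ if and only if such a code exists for every $j$. The lemma follows from (F1). ∎

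**Lemma 2.** *From a $\Pi^0_2$ set $G\subseteq[0,1]^m$ one can construct a register program $\mathrm{Loop}(G)$, with $m+5$ registers and one guess$^+$ instruction, such that the infimum of its rejection probability on input $p$ is 0 if $p\in G$, and 1 otherwise.*

*Proof.* Let the balls $B_{n,i}$ define $G$. Let $\mathcal M$ be the following coin machine.

1. Draw $n\ge0$ with probability $2^{-n-1}$.
2. Choose integers $i\ge0$, $h\ge1$ and $K\ge mh^2$.
3. Toss each of the $m$ coins $K$ times, obtaining the vector $\hat p$ of frequencies of heads.
4. Accept if all points at distance at most $1/h$ from $\hat p$ lie in $B_{n,i}$, and reject otherwise.

By Chebyshev's inequality,
$$\Pr\big(\|\hat p-p\|_\infty>1/h\big)\le\frac{mh^2}{4K}\le\frac14 .$$

Suppose that $p\in G$. For each $n$ we can choose $i$ and $h$ such that all points at distance at most $2/h$ from $p$ lie in $B_{n,i}$. We can then take $K$ as large as we like, so $\mathrm{val}_{\mathcal M}(p)=1$.

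Suppose that $p\notin G$, and fix $n$ with $p\notin\bigcup_iB_{n,i}$. When this $n$ is drawn, acceptance requires $\|\hat p-p\|_\infty>1/h$. Hence $\mathrm{val}_{\mathcal M}(p)\le1-\frac34 2^{-n-1}<1$.

We obtain $\mathrm{Loop}(G)$ from $\mathrm{Sim}_2(\mathcal M)$ by changing its first instruction to guess$^+$ $s$, and replacing accept by a jump to that instruction. Call each execution of $\mathrm{Sim}_2(\mathcal M)$ a *round*. By Proposition 2(2), each round ends almost surely. Guessing 0 never leads to acceptance, so the bounds of Proposition 2(3) still apply to each round.

If $p\in G$ and $\varepsilon>0$, a strategy can play round $j\ge1$ with rejection probability at most $\varepsilon2^{-j}$. It then rejects with total probability at most $\varepsilon$. If $p\notin G$, every strategy survives $j$ rounds with probability at most $\max\{\mathrm{val}_{\mathcal M}(p),\frac12\}^j$. It therefore rejects almost surely. ∎

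*Proof (of Theorem 2).* Necessity follows from Lemma 1. For sufficiency, (F1) and (F2) give a $\Pi^0_2$ set $G\subseteq[0,1]^{d+2}$ such that, for all $(p,q)\in[0,1]^{d+1}$,
$$f(p)\le1-q\iff\exists w\ (p,q,w)\in G.$$
Consider the following program with input $p$:

> guess $q$; guess $w$; toss $q$, and reject on tails; run $\mathrm{Loop}(G)$ on $(p,q,w)$.

Once $q$ and $w$ are fixed, Lemma 2 shows that the infimum of the rejection probability is $1-q$ if $(p,q,w)\in G$, and 1 otherwise. In both cases it is at least $f(p)$. It equals $f(p)$ for $q=1-f(p)$ and a suitable $w$. The program has $d+7$ registers, and we apply Proposition 1 with reject as the target.

Finally, let $d=0$, so that $f$ is a number $\alpha$. If $\{y:\alpha\le y\}$ is $\Sigma^1_1$, then so is its set of rational members, and $\alpha$ is left-$\Pi^1_1$. The converse follows from (F1), because $\alpha\le y$ holds if and only if every rational $q$ satisfies $q\le y$ or $\alpha\le q$. ∎

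The same construction determines the complexity of the decision problem.

**Theorem 3.** *The minimal reachability problem for cdPTAs is $\Sigma^1_1$-complete, for both $\le$ and $<$. It is $\Sigma^1_1$-hard for almost closed cdPTAs with seven clocks, even under the promise that $\mathbb P^{\min}_{\mathcal P}\in\{0,1\}$.*

*Proof.* Membership for $\le$ is given by Lemma 1. For $<$, quantify existentially over a smaller rational threshold. For hardness, let $E\subseteq\mathbb N$ be $\Sigma^1_1$, and take the sets $G_n$ of (F2). The program "guess $w$; run $\mathrm{Loop}(G_n)$ on $w$" has six registers and is computable from $n$. The infimum of its rejection probability is 0 if $n\in E$, and 1 otherwise. ∎

Thus no algorithm approximates minimal probabilities to within $\frac13$, even with an oracle for the true sentences of first-order arithmetic.

Call a strategy *Borel* if it is a Borel measurable stochastic kernel from finite runs to moves.

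**Theorem 4.** *There is an almost closed cdPTA with eight clocks for which $\mathbb P^{\min}$ is not a Borel function of the state. For every Borel strategy of this cdPTA, there is a state with $\mathbb P^{\min}=0$ from which the strategy reaches the target with probability 1.*

*Proof.* By (F2) and (F3), some non-Borel set $A\subseteq[0,1]$ is the projection of a $\Pi^0_2$ set $G\subseteq[0,1]^2$. The program "guess $w$; run $\mathrm{Loop}(G)$ on $(p,w)$" has seven registers. The minimal profile of its cdPTA is 0 on $A$ and 1 elsewhere.

Under a Borel strategy, the reachability probability is a Borel function of the initial state [5]. The set of $p$ for which it is less than 1 is therefore a Borel subset of $A$. Since $A$ is not Borel, this set omits a point of $A$. ∎

**Time Divergence.** Minimal probabilities of timed models are often taken over strategies that let time diverge almost surely. Our constructions are unaffected by this restriction. Every round ends almost surely and lasts at least three time units, and time diverges in the reject location. Hence all strategies of the cdPTAs constructed in this section are time-divergent.

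Under the restriction, even the strict invariant can be removed. If guess$^+$ $s$ is replaced by guess $s$, the only new option is $s=0$. By Proposition 2(1) this stops time, so time-divergent strategies do not use it. The realisability in Theorem 2, the hardness in Theorem 3 and the non-Borel profile of Theorem 4 therefore hold for *closed* cdPTAs with time-divergent strategies.

## 5 Approximation of Minimal Probabilities for Closed cdPTAs

We return to unrestricted strategies, and recall the *clock-dependent region graph* $\mathcal A_k$ of [19]. Its states are pairs $(l,R)$, where $R$ is a clock region for the time unit $1/k$. A move selects a time successor $R'$ of $R$, an edge $e$ from $l$ whose guard holds on $R'$, and a corner point $\chi$ of $R'$. Outcome $(X,l')$ has probability $\mu_e[\chi](X,l')$ and leads to $(l',R'[X{:=}0])$.

We use two standard properties of regions. Every valuation of $R$ can reach $R'$ by a delay. Every corner of $R'$ lies in the closure of $R'$, within distance $1/k$ of each of its valuations.

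Let $W_k(l,v)$ be the minimal probability of reaching $F$ in $\mathcal A_k$ from the state containing $(l,v)$, and let $w_k=W_k(\bar l,\mathbf 0)$. This is a rational number computable from $k$. Proposition 1 of [19] states that $w_k\le w_{2k}\le\mathbb P^{\min}_{\mathcal P}$. Since $\sup_kw_k$ is left-c.e., Theorem 2 shows that these bounds do not always converge to $\mathbb P^{\min}_{\mathcal P}$. Strict constraints turn out to be the only obstacle.

**Theorem 5.** *If $\mathcal P$ is closed, then $\lim_{k\to\infty}w_k=\mathbb P^{\min}_{\mathcal P}$, and this probability is attained by a deterministic memoryless strategy.*

*Proof.* For a state $(l,v)$, let $W(l,v)$ be the infimum of $\liminf_iW_{k_i}(l,v_i)$ over all sequences $k_i\to\infty$ and states $(l,v_i)$ with $v_i\to v$. Then $W\ge0$, and $W=1$ on target states. We show that every other state $(l,v)$ has a move that does not increase $W$ in expectation.

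By a diagonal argument, choose $k_i\to\infty$ and $v_i\to v$ with $W_{k_i}(l,v_i)\to W(l,v)$. In the finite system $\mathcal A_{k_i}$, take an optimal move $(R_i,e_i,\chi_i)$ from the state containing $(l,v_i)$. Choose $\delta_i$ with $v_i+\delta_i\in R_i$. Clocks are bounded, so on a subsequence $e_i$ is a fixed edge $e$ and $\delta_i$ converges to some $\delta$.

Both $v_i+\delta_i$ and $\chi_i$ then converge to $v+\delta$. The guard of $e$ is closed, so $(\delta,e)$ is a move from $(l,v)$. Let $O$ be the support of $\mu_e[v+\delta]$. For large $i$, the outcomes in $O$ also have positive probability at $v_i+\delta_i$, and so lead from there to states. Optimality of the chosen moves gives
$$W_{k_i}(l,v_i)\ \ge\sum_{(X,l')\in O}\mu_e[\chi_i](X,l')\cdot W_{k_i}\big(l',(v_i+\delta_i)[X{:=}0]\big).$$
Resets and $\mu_e$ are continuous, so taking lower limits yields
$$W(l,v)\ \ge\sum_{(X,l')\in O}\mu_e[v+\delta](X,l')\cdot W\big(l',(v+\delta)[X{:=}0]\big).$$

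Let $\sigma$ play such a move in every non-target state. Under $\sigma$, the value of $W$, stopped on reaching $F$, is a nonnegative supermartingale. Hence
$$\mathbb P^{\min}_{\mathcal P}\le\Pr{}^\sigma(\Diamond F)\le W(\bar l,\mathbf 0)\le\liminf_kw_k\le\limsup_kw_k\le\mathbb P^{\min}_{\mathcal P},$$
and all these quantities are equal. ∎

The converse needs a different construction from that of Section 4, because a strategy that guesses $s=0$ avoids the target forever. Instead we start from a fixed precision $s$ and force it to improve at every step. The tests then multiply the survival probability by a computable constant that does not depend on the simulated machine, and we compensate for this constant in advance. The details are in Appendix B.

**Proposition 3.** *For every left-c.e. $\alpha\in(0,1)$ there is a register program with five registers, no input and no guess$^+$, for which the infimum of the rejection probability is $\alpha$.*

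**Theorem 6.** *A real $\alpha\in[0,1]$ equals $\mathbb P^{\min}_{\mathcal P}$ for some closed cdPTA $\mathcal P$ if and only if it is left-c.e., and six clocks suffice. In particular, there is a closed cdPTA with six clocks for which no computable function $k(n)$ satisfies $\mathbb P^{\min}_{\mathcal P}-w_{k(n)}\le2^{-n}$ for all $n$.*

*Proof.* By Theorem 5, $\mathbb P^{\min}_{\mathcal P}=\sup_kw_k$ is left-c.e. The converse is trivial for $\alpha\in\{0,1\}$, and otherwise follows from Propositions 1 and 3. For the last claim, take a left-c.e. $\alpha$ that is not computable. A computable function $k(n)$ with the stated property would make $\alpha$ computable. ∎

## 6 Conclusion

We have identified the optimal reachability probabilities of cdPTAs, with and without strict constraints. Maximal probabilities are always limits of their finite-horizon approximations, and minimal probabilities of closed cdPTAs are limits of the region-graph bounds. One strict invariant, or the requirement that time diverge, takes minimal reachability outside the arithmetical hierarchy.

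We do not claim that our numbers of clocks are optimal. In particular, we do not know whether minimal reachability is already $\Sigma^1_1$-hard with the three clocks used in [19]. It would also be useful to find conditions, weaker than closedness, under which Theorem 5 remains true. The constructions of Section 4 use a probability that tends to 0 at a strict boundary, which suggests where such a condition should be sought.

## A Proof of Proposition 2

### A.1 Preliminaries

Recall $\mathrm{test}(a,b)$ and $\pi$ from Example 1. We use tests only when $s>0$ and $a>0$. An execution of a test is *violated* if $b/a\notin[s^2,s^{-2}]$. Whether a test is violated is determined before any of its coins is tossed.

**Lemma 3.** *Let $s,a>0$. Then $\mathrm{test}(a,b)$ ends almost surely. The probability that it is passed is 0 if $b=0$, and at most $s$ if the test is violated. It is always at most $(1+s)^{-2}$, with equality if $a=b$.*

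*Proof.* If $b=0$, the first race rejects almost surely. Otherwise both races end almost surely, and the test is passed with probability $\pi(s,\rho)$, where $\rho=b/a$. We have
$$1/\pi(s,\rho)=1+s^2+s(\rho+1/\rho).$$
This is at least $(1+s)^2$, with equality at $\rho=1$. If the test is violated, it exceeds $s\cdot s^{-2}=1/s$. ∎

The five work registers play the roles $s$, $u$, $r_1$, $r_2$ and $t$. The finite control records which register plays which role, starting from a fixed assignment. It may also record that a role currently has a fixed rational value, in which case that constant is tossed in place of the register.

For a role $r\ne t$ and positive monomials $a,a'$ not involving $t$, the *update* $r\Leftarrow a/a'$ is the following fragment:

> guess $t$; $\mathrm{test}(a,ta')$; let the register just guessed take the role $r$, and the former register of $r$ take the role $t$.

Any constant recorded for $r$ is discarded at this point. By Lemma 3, the new value of $r$ is positive whenever the test is passed. If the test is not violated, then
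$$\big|\ln r_{\mathrm{new}}-\ln(a/a')\big|\le2\ln(1/s),\tag{1}$$
where $a$, $a'$ and $s$ are evaluated before the update.

### A.2 Simulating one instruction

Accept and reject of $\mathcal M$ are translated into themselves. Every other instruction is translated into a *cycle*:

1. If the instruction is a conditional on counter $i$, the strategy *announces*, by a choice, whether that counter is zero. If it announces zero, execute $\mathrm{test}(1,r_i)$. In every other case, including all other instructions, execute $\mathrm{test}(1,1)$.
2. Let $\eta_i\in\{-1,0,1\}$ be the change to counter $i$ prescribed by the instruction and the announcement. For $i=1,2$, execute $r_i\Leftarrow(r_iu^{\eta_i})^{16}$. When $\eta_i=-1$, the denominator is $u^{16}$.
3. Execute $u\Leftarrow u^{16}$.
4. In an *accelerating* cycle, execute $s\Leftarrow s^4$. In a *plain* cycle, omit this step.
5. Perform the instruction's toss or choice, if it has one, and proceed to the resulting instruction. After a conditional, follow the announcement.

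If $s,u,r_1,r_2$ are positive initially, they remain positive, even when violated tests are passed. Hence Lemma 3 applies to every test.

A strategy is *honest* if it announces correctly and guesses the exact values in steps 2 and 3. Starting from $r_1=r_2=1$, it maintains $r_i=u^{n_i}$, where $n_i\ge0$ is the value of counter $i$. Its guesses therefore lie in $(0,1]$, and it passes each of the four tests of steps 1–3 with probability $(1+s)^{-2}$.

**Lemma 4.** *Suppose that initially $0<s<1$, $0<u\le s^4$ and $r_1=r_2=1$. If $J$ cycles, plain or accelerating, are completed without a violated test, then all their announcements are correct.*

*Proof.* Fix a counter $i$. For $j\le J$, let $S_j$, $U_j$ and $R_j$ be the values of $\ln(1/s)$, $\ln(1/u)$ and $\ln(1/r_i)$ after $j$ cycles. Let $n_j$ be the sum of the changes $\eta_i$ in these cycles, so that $|n_j|\le j$.

By (1), we have $S_{j+1}\le6S_j$, and hence $S_j\le6^jS_0$. Again by (1),
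$$U_{j+1}=16U_j+\varepsilon_j,\qquad R_{j+1}=16\big(R_j+(n_{j+1}-n_j)U_j\big)+\varepsilon'_j,$$
where $|\varepsilon_j|,|\varepsilon_j'|\le2S_j$. Put $D_j=R_j-n_jU_j$. Then $D_0=0$ and
$$D_{j+1}=16D_j+\varepsilon'_j-n_{j+1}\varepsilon_j .$$
Summing the errors, and using $U_0\ge4S_0$, gives
$$\frac{U_j}{16^{j}}\ \ge\ 4S_0-\frac{S_0}8\sum_{h\ge0}\Big(\frac38\Big)^h=\frac{19}5S_0>3S_0,$$
$$\frac{|D_j|}{16^{j}}\ \le\ \frac{S_0}8\sum_{h\ge0}(h+2)\Big(\frac38\Big)^h=\frac{13}{25}S_0<S_0.$$

If $n_j\le-1$, then $R_j=n_jU_j+D_j<0$. This is impossible because $r_i\le1$. Hence a zero counter is never announced to be nonzero.

If $n_j\ge1$, then $R_j>2\cdot16^jS_0\ge2S_j$, that is, $r_i<s^2$. Announcing zero in the next cycle would then violate $\mathrm{test}(1,r_i)$. Hence a nonzero counter is never announced to be zero. ∎

### A.3 Preserving the value

*Proof (of Proposition 2).* The program $\mathrm{Sim}_N(\mathcal M)$ is:

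> guess $s$; toss $s$ until it shows heads; execute $\mathrm{test}(1,1)$ $N$ times; give $r_1$ and $r_2$ the constant value 1; execute $u\Leftarrow s^6$; simulate $\mathcal M$ by plain cycles.

Part (1) is immediate. For part (2), the initial loop and every test end almost surely. By Lemma 3, each cycle rejects with probability at least $1-(1+s)^{-2}>0$, and $s$ does not change. Hence almost surely only finitely many cycles are executed.

For part (3), write $\nu=\mathrm{val}_{\mathcal M}(p)$. Given $\varepsilon>0$, there are an integer $J$ and a resolution of the choices under which $\mathcal M$ accepts within $J$ steps with probability at least $\nu-\varepsilon$. Guess $s>0$ and $u=s^6$, and follow this resolution honestly. The program accepts with probability at least
$$(\nu-\varepsilon)(1+s)^{-2(N+1+4J)}.$$
Letting $s$ and then $\varepsilon$ tend to 0 gives the lower bound.

For the upper bound, take any strategy and condition on the guessed value $s$, which we may assume positive. The $N$ initial tests are passed with probability $(1+s)^{-2N}\le1/(1+Ns)$. We claim that the probability of acceptance from that point is at most $\nu+s$. This is trivial if $s=1$, so let $s<1$.

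An accepting run that contains a violated test must pass the first such test. By Lemma 3, these runs have probability at most $s$.

On the other accepting runs, (1) gives $u\le s^4$ at the start of the first cycle. By Lemma 4, the cycles then follow a run of $\mathcal M$, with its coins tossed at their true biases. After each cycle, consider the optimal acceptance probability of $\mathcal M$ from its current configuration, replaced by 0 after a violation or a rejection. This is a nonnegative supermartingale. It starts at no more than $\nu$ and equals 1 upon acceptance without violation, so these runs have probability at most $\nu$. This proves the claim.

The acceptance probability is therefore at most
$$\frac{\nu+s}{1+Ns}=\frac{1}{1+Ns}\cdot\nu+\frac{Ns}{1+Ns}\cdot\frac1N\le\max\Big\{\nu,\frac1N\Big\}.\qquad∎$$

## B Proof of Proposition 3

Let $\alpha\in(0,1)$ be left-c.e., and put $\beta=1-\alpha$. Fix a rational $s_0$ with
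$$0<s_0<\min\{1/40,\ \beta/4,\ \alpha/20\}.$$

### B.1 The cost of the tests

The update $s\Leftarrow s^4$ is unviolated exactly when the new value $s'$ lies in $[s^6,s^2]$. Call such a pair $(s,s')$ *admissible*. For an admissible pair, the five tests of an accelerating cycle are all passed with probability at most
$$\kappa(s,s')=(1+s)^{-8}\,\pi(s,s'/s^4),$$
with equality for an honest strategy. For $0<s\le s_0$, define
$$\varphi(s)=\sup\prod_{j\ge0}\kappa(y_j,y_{j+1}),$$
where the supremum ranges over sequences with $y_0=s$ and every pair $(y_j,y_{j+1})$ admissible.

**Lemma 5.** *We have $1-20s\le\varphi(s)\le1$. If $(s,s')$ is admissible, then $\kappa(s,s')\varphi(s')\le\varphi(s)$. The number $c=\varphi(s_0)$ is computable.*

*Proof.* Every factor is at most 1. For $y_j=s^{4^j}$, the factors are $(1+y_j)^{-10}\ge1-10y_j$, and $\sum_jy_j\le2s$. This gives the first claim. The second follows by prefixing $s$ to a sequence that starts at $s'$.

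Let $c_n$ be the maximum of the product of the first $n$ factors, over admissible sequences starting at $s_0$. It is first-order definable over the reals, and hence computable uniformly in $n$ [22]. Admissibility gives $y_n\le s_0^{2^n}$, so
$$c_n\big(1-20s_0^{2^n}\big)\le c\le c_n .$$
Hence $c$ is computable. ∎

### B.2 Compensating for the cost

We have $\beta<1-20s_0\le c\le1$, so $\gamma=\beta/c$ lies in $[\beta,1)$. Since $\alpha$ is left-c.e. and $c$ is computable, $\gamma$ is the limit of a computable nonincreasing sequence of rationals $\gamma_n$ with $\gamma_0=1$. Replacing $\gamma_{n+1}$ inductively by $\max\{\gamma_{n+1},\gamma_n/2\}$ preserves the limit. We may therefore assume that $\gamma_{n+1}\ge\gamma_n/2$.

Let $\mathcal M$ be a coin machine without choices that runs in stages $n=0,1,\dots$. In stage $n$, it uses its fair coin to simulate a coin of bias $2(1-\gamma_{n+1}/\gamma_n)$. If that coin shows heads, it makes one more fair toss, on which heads leads *directly* to reject. In all other cases it begins stage $n+1$.

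Stage $n$ is survived with probability $\gamma_{n+1}/\gamma_n$, so the probability that $\mathcal M$ never rejects is $\gamma$. Let $\theta(C)$ be the probability of never rejecting from configuration $C$. From any reachable configuration other than reject, the current stage is survived with probability at least $\frac12$. The later stages are all survived with probability at least $\gamma$. Thus $\theta(C)\ge\gamma/2$. Since $\varphi\ge\frac12$, for such $C$ and $0<s\le s_0$ we obtain
$$\varphi(s)\,\theta(C)\ge\beta/4\ge s.\tag{2}$$

*Proof (of Proposition 3).* The program starts with the constants $s=s_0$, $u=s_0^6$ and $r_1=r_2=1$, and simulates $\mathcal M$ by accelerating cycles. We show that the supremum of the probability of never rejecting is $c\gamma=\beta$.

For the lower bound, play honestly and let $s$ follow a fixed admissible sequence $(y_j)$. The probabilities of passing the tests then do not depend on the tosses of $\mathcal M$. The probability of never rejecting is $\gamma\prod_j\kappa(y_j,y_{j+1})$, and the supremum of these values is $c\gamma$.

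For the upper bound, fix any strategy, and define $Y_j$ from the first $j$ cycles as follows.

- If a violated test has occurred, let $Y_j=1$ if the first such test was passed, and $Y_j=0$ otherwise.
- If no test has been violated and the program has rejected, let $Y_j=0$.
- Otherwise let $Y_j=\varphi(s)\theta(C)$, for the current value $s$ and the current configuration $C$ of $\mathcal M$. This configuration is well defined by Lemma 4.

We claim that $(Y_j)$ is a supermartingale. In the first two cases it stays constant, so consider the third.

Within the next cycle, a decision of the strategy matters only if the preceding tests are passed. We may therefore draw the announcement and the four guesses at the start of the cycle, sampling the tosses of each test conditionally on its being passed. Fix these decisions. If they lead to a violated test, then Lemma 3 and (2) give
$$\mathbb E[Y_{j+1}]\le s\le Y_j .$$
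Otherwise the announcement is correct by Lemma 4, and the pair $(s,s')$ is admissible. The next configuration $C'$ is drawn after the tests and satisfies $\mathbb E[\theta(C')]=\theta(C)$. By Lemma 5,
$$\mathbb E[Y_{j+1}]\le\kappa(s,s')\,\varphi(s')\,\theta(C)\le Y_j .$$
This proves the claim.

Finally, $Y_j\to1$ on almost every run that never rejects. This is clear if a violated test occurs. Otherwise, since tests end almost surely, the run completes infinitely many cycles and follows a non-rejecting run of $\mathcal M$. Then $s\to0$, so $\varphi(s)\to1$. Moreover $\theta(C)\to1$ almost surely, by Lévy's zero–one law applied to the fair tosses of $\mathcal M$.

By Fatou's lemma, the probability of never rejecting is at most $\liminf_j\mathbb E[Y_j]\le Y_0=c\gamma$. The infimum of the rejection probability is therefore $1-c\gamma=\alpha$. ∎
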